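\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title[Sliding PPGD]{An optimal perturbed preconditioned gradient method for composite objectives with locally Lipschitz derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimization of a $\mu$--strongly convex sum $G=E+F$ of convex functions on a Hilbert space, when both derivatives are only locally Lipschitz and that of $F$ is computed inexactly. Suppose that the derivative of one term has Lipschitz constant $\mu\kappa(r)$ within distance $r$ of the minimizer, and put
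\[
\cN_\kappa(R)=\min\Big\{\sqrt{\kappa(R)},\ \inf_{r>0}\max\{\kappa(r),R^2/r^2\}\Big\}.
\]
We give a method that reduces the error from $R_0$ to $\xi$ with $O(\int_{\xi}^{4R_0}\cN_\kappa(R)\dd R/R)$ evaluations of that derivative. The bound holds for both terms at once, each with its own $\kappa$, and perturbations of size $\epsilon$ leave an error of only $O(\epsilon/\mu)$. For every nondecreasing $\kappa\ge2$ we prove that the same integral, taken up to $R_0/4$, is a lower bound up to an absolute constant, even for randomized methods with exact data. For energies with growth of order $p$, the optimal dependence on the initial error is $R_0^{\min\{p/2-1,\,2-4/p\}}$. For the stationary Cahn--Hilliard equations, our bound on the number of variable coefficient solves does not involve the nonlinearity, and a fixed number of inner iterations per solve suffices.
\end{abstract}

\maketitle

\section{Introduction}

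\subsection{Problem of interest}

We wish to approximate the minimizer $u$, over a Hilbert space $\HH$, of
\begin{equation}\label{eq:G}
G=E+F,
\end{equation}
where $G$ is $\mu$--strongly convex in the norm induced by a preconditioner. As is typical of energies of nonlinear partial differential equations, the derivatives are Lipschitz only on bounded sets. The derivative $\delta E$ is available exactly, while $\delta F$ must be approximated by an inner solver.

Park, Salgado, and Wise \cite{PSW25} proposed the \emph{perturbed preconditioned gradient descent} method (PPGD) for this problem. Their main result \cite[Thm.~3.5]{PSW25} states that the best iterate $z_k$ found in $k$ steps satisfies
\begin{equation}\label{eq:PSW}
\|z_k-u\|^2\le\frac{d_0^2}{\mu\beta}(1-\mu\beta)^k+\epsilon d_0 .
\end{equation}
Here $d_0$ is the initial error, $\epsilon$ bounds the perturbations, and the step size obeys $\beta\le1/L_B$, where $L_B$ is a Lipschitz constant of $\delta G$ on the ball of radius $d_0$ about $u$. Thus \eqref{eq:PSW} asks for about $L_B/\mu$ inner solves for each halving of the error. This is so even if $L_B$ is large only because of $E$, and only far from $u$. Our purpose is to replace \eqref{eq:PSW} by an optimal bound.

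\subsection{Literature}

If the derivative is globally $L$--Lipschitz, accelerated methods halve the error in $O(\sqrt{L/\mu})$ steps, and this is optimal \cite{NY83,Nes18}. The effect of gradient errors on such methods is analyzed in \cite{DGN14,SLB11}. D'Aspremont \cite{dA08} showed that errors do not accumulate on a bounded domain. Restarts with projections give the accelerated rate together with a limiting error $O(\epsilon/\mu)$ \cite{JLST21}. The recent works \cite{GDH26,VTG26} reach this limiting error without restarts, and also allow relative errors.

Evaluating the two terms of \eqref{eq:G} at different frequencies is the idea of Lan's \emph{gradient sliding} \cite{Lan16}. For two globally smooth terms, separate optimal counts are obtained in \cite{KBBGS22,LO22}, and \cite{GDH26} adapts the scheme of \cite{KBBGS22} to inexact gradients. A variant with several time scales appears in \cite{ZJ25}. All these results are stated in terms of global constants.

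Locally Lipschitz gradients, computed exactly, are treated in \cite{LM23,MM20,PSW21,ZH20}. The accelerated rates of \cite{LM23,PSW21} involve a Lipschitz constant on a set containing the iterates. On the other hand, normalized subgradient steps, which go back to Shor, need only a bound on the growth of the objective near the minimizer; see \cite[Sec.~3.2]{Nes18} and \cite{Gri19}. They are not accelerated. Another line of work bounds the Hessian by a function of the gradient norm or of the objective gap \cite{Lob26,RFGS26,Tyu25,VRNSS24}. Those classes differ from the one in \cite{PSW25}, where Lipschitz constants are attached to bounded sets.

We are not aware of earlier matching bounds for the latter class, or of a sliding method for it. We claim no novelty for globally Lipschitz derivatives, or for the limiting error $O(\epsilon/\mu)$ by itself. Our results have some limitations. The method needs $\mu$ and upper bounds for the initial error and for the local Lipschitz constants. The absolute constants are large, and we report no computations. If the Lipschitz constants do not satisfy a doubling condition, our upper and lower bounds may differ by the cost of the first four halvings of the error.

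\subsection{Summarized contributions}

\begin{enumerate}[1.]
\item We introduce the \emph{sliding} PPGD method (SPPGD) and prove Theorem~\ref{thm:main}, our main result. At distance $R$ from $u$, halving the error costs $O(\cN_\kappa(2R))$ evaluations of each term, where $\kappa$ describes that term alone and $\cN_\kappa$ is defined in \eqref{eq:N}. The estimate holds for the last iterate, and the term $\epsilon d_0$ of \eqref{eq:PSW} becomes $O(\epsilon^2/\mu^2)$.

\item We prove a corresponding lower bound for every law of growth of the Lipschitz constants (Theorem~\ref{thm:lower}). For polynomial growth, the optimal exponent changes its form at quartic energies (Corollary~\ref{cor:poly}). Unlike in the globally Lipschitz case, splitting can also reduce the \emph{total} number of evaluations, to the square root of what can be guaranteed from the Lipschitz constants of $\delta G$ (Remark~\ref{rmk:gain}).

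\item For the stationary Cahn--Hilliard equations with mobility ratio $\chi$, we reach accuracy $\xi$ from an initial error $R_0$ with $O(\sqrt\chi\ln(2R_0/\xi))$ inner solves. After the first, each has $O(\chi\ln(2\chi))$ iterations, independently of $\xi$.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting and proves two convexity estimates. The method is defined and analyzed in Section~\ref{sec:method}, and Section~\ref{sec:lower} shows that it is optimal. Section~\ref{sec:CH} contains the application.

\section{Preliminaries}\label{sec:prelim}

The Hilbert space $\HH$ is real and separable. A \emph{preconditioner} is a bounded, symmetric, and coercive linear map $\LL:\HH\to\HH^*$. We fix one and write $(v,w)\coloneqq\langle\LL v,w\rangle$ and $\|v\|\coloneqq(v,v)^{1/2}$. Orthogonality, closed balls $B(c,R)$, and projections $\Pi_Q$ refer to this inner product. The dual norm is $\|\eta\|_{\LL^{-1}}=\|\LL^{-1}\eta\|$. Objectives are of class $C^1$, and $\nabla H\coloneqq\LL^{-1}\delta H$ denotes the preconditioned gradient of $H$.

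\subsection{Locally Lipschitz smooth functions and their profiles}

\begin{defn}[profile]\label{def:profile}
A \emph{profile} is a nondecreasing function $\kappa:(0,\infty)\to[2,\infty)$. Fix $\mu,R_0>0$, $v_0\in\HH$, and profiles $\kappa_E,\kappa_F$. A pair $(E,F)$ of convex objectives is \emph{admissible} if $G=E+F$ is $\mu$--strongly convex, its minimizer $u$ lies in $B(v_0,R_0)$, and, for $H\in\{E,F\}$ and all $r>0$,
\begin{equation}\label{eq:profile}
\|\nabla H(v)-\nabla H(w)\|\le\mu\kappa_H(r)\|v-w\|\qquad\forall\,v,w\in B(u,r).
\end{equation}
\end{defn}

\begin{rmk}[the setting of PPGD]\label{rmk:trivial}
In \cite{PSW25} the hypotheses are placed on $G$, and the two terms need not be convex. That setting is included in ours. It suffices to use the splitting $0+G$, and to approximate $\delta G$ by adding $\delta E$ to the approximation of $\delta F$.
\end{rmk}

\begin{defn}[cost of a profile]
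For a profile $\kappa$, $R>0$, and $0<a\le b$, set
\begin{equation}\label{eq:N}
\begin{gathered}
\cK_\kappa(R)\coloneqq\inf_{r>0}\max\Big\{\kappa(r),\frac{R^2}{r^2}\Big\},\qquad
\cN_\kappa(R)\coloneqq\min\big\{\sqrt{\kappa(R)},\cK_\kappa(R)\big\},\\
\cI_\kappa(a,b)\coloneqq\int_a^b\cN_\kappa(R)\frac{\dd R}{R}.
\end{gathered}
\end{equation}
\end{defn}

The functions $\cK_\kappa$ and $\cN_\kappa$ are nondecreasing and at least $1$. When $\kappa=\kappa_H$ we write $\cK_H$, $\cN_H$, and $\cI_H$.

\subsection{Two convexity estimates}

Let $(E,F)$ be admissible. For $H\in\{E,F\}$ define
\[
D_H(v)\coloneqq H(v)-H(u)-(\nabla H(u),v-u).
\]
This function is convex, nonnegative, and zero at $u$. Since $\nabla E(u)+\nabla F(u)=0$,
\begin{equation}\label{eq:sum}
D_E(v)+D_F(v)=G(v)-G(u)\ge\frac\mu2\|v-u\|^2 .
\end{equation}
The first estimate shows that a gradient computed at any point $x$ remains useful within distance $r$ of $x$. The loss depends only on the smoothness within distance $r$ of $u$. It is a composite form of the classical argument for normalized steps \cite{Gri19,Nes18}.

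\begin{lem}[local trap]\label{lem:local}
If $x,z\in\HH$ and $\|z-x\|\le r$, then
\[
(\nabla D_H(x),z-u)\ge2D_H\Big(\frac{z+u}2\Big)-\mu\kappa_H(r)r^2 .
\]
\end{lem}

\begin{proof}
Convexity gives
\begin{align*}
D_H(u+x-z)&\ge D_H(x)-(\nabla D_H(x),z-u),\\
D_H(x)+D_H(u+z-x)&\ge2D_H\big(\tfrac12(z+u)\big).
\end{align*}
Add these, and note that $D_H(u\pm(z-x))\le\frac12\mu\kappa_H(r)r^2$ by \eqref{eq:profile}.
\end{proof}

The second estimate is the usual inequality for an accelerated step (see, e.g., \cite{AT06}), in a form where only part of the planned weight $a$ is spent. Damping of this kind was used in \cite{CHJJS22}.

\begin{lem}[damped momentum]\label{lem:momentum}
Let $\nabla H$ be $L$--Lipschitz on a convex set $Q$, and let $\bar z,x,z_1,\dots,z_k\in Q$. Let $a>0$ and $t,\tau_1,\dots,\tau_k\ge0$ be such that $s\coloneqq\sum_l\tau_l\le a$ and $t+s>0$. Put
\[
y\coloneqq\frac{t\bar z+ax}{t+a},\qquad \bar z_+\coloneqq\frac{t\bar z+\sum_l\tau_lz_l}{t+s}.
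\]
Then
\[
(t+s)D_H(\bar z_+)\le tD_H(\bar z)+\sum_l\tau_l\Big[(\nabla D_H(y),z_l-u)+\frac{La}{2(t+a)}\|z_l-x\|^2\Big].
\]
\end{lem}

\begin{proof}
Let $w_l\coloneqq(t\bar z+az_l)/(t+a)\in Q$, so that $w_l-y=\frac a{t+a}(z_l-x)$. Let $\ell(v)\coloneqq D_H(y)+(\nabla D_H(y),v-y)$. By convexity, $\ell(\bar z)\le D_H(\bar z)$ and $\ell(u)\le0$. Hence
\begin{align*}
(t+a)D_H(w_l)&\le t\ell(\bar z)+a\ell(z_l)+\frac{La^2}{2(t+a)}\|z_l-x\|^2\\
&\le tD_H(\bar z)+a(\nabla D_H(y),z_l-u)+\frac{La^2}{2(t+a)}\|z_l-x\|^2 .
\end{align*}
In the identity
\[
(t+s)\bar z_+=\Big(1-\frac sa\Big)t\,\bar z+\sum_l\frac{\tau_l}a(t+a)\,w_l
\]
the coefficients on the right are nonnegative and add up to $t+s$. Jensen's inequality finishes the proof.
\end{proof}

\section{Sliding perturbed preconditioned gradient descent}\label{sec:method}

Following \cite{PSW25}, let $A(v;\theta)\in\HH^*$ be the approximation of $\delta F(v)$ produced with solver parameters $\theta$, and call $\eta=A(v;\theta)-\delta F(v)$ the \emph{perturbation}. The parameters may change from call to call. We assume nothing about $\eta$ except bounds on its norm.

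The method works in stages, each of which halves the error. During a stage, each term has a stored gradient and an anchor point, which are refreshed on its own schedule.

\begin{defn}[stage]\label{def:stage}
Let $c\in\HH$, $R>0$, and $Q\coloneqq B(c,R)$. For $H\in\{E,F\}$, let $n_H$ be the least element of $\{1,2,4,\dots\}$ that satisfies at least one of
\begin{equation}\label{eq:modes}
128\,\kappa_H(2R)\le n_H^2,\qquad\qquad128\,\kappa_H\big(R/\sqrt{n_H}\big)\le n_H .
\end{equation}
Call $H$ \emph{inertial} if the first inequality holds, and \emph{clipped} otherwise. Put $n\coloneqq\max\{n_E,n_F\}$ and $b_H\coloneqq n/n_H$. Start with $t=0$, $m=0$, and $\bar z=x_E=x_F=c$. For $l=0,1,\dots,9n-1$, and as long as $t<n^2/2$, do the following.
\begin{enumerate}[1.]
\item For each $H$ such that $b_H$ divides $l$, refresh $H$. That is, if $l>0$, replace $x_H$ by the arithmetic mean of $z_{l-b_H},\dots,z_{l-1}$. Then set
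\[
y_H\coloneqq\begin{dcases}x_H,&H\text{ clipped},\\
\frac{t\bar z+ax_H}{t+a}\quad\text{with }a=b_H(m+b_H),&H\text{ inertial},\end{dcases}
\]
and store $g_E\coloneqq\LL^{-1}\delta E(y_E)$ or $g_F\coloneqq\LL^{-1}A(y_F;\theta)$, respectively.
\item For $\tau\ge0$ let
\begin{equation}\label{eq:step}
z(\tau)\coloneqq\Pi_Q\Big(\frac{n_Ex_E+n_Fx_F}{n_E+n_F}-\frac{64\,\tau}{\mu n(n_E+n_F)}(g_E+g_F)\Big).
\end{equation}
Let $\tau_l$ be the least $\tau\in[0,m+1]$ such that either $\tau=m+1$, or $\|z(\tau)-x_H\|\ge R/\sqrt{n_H}$ for some clipped $H$. Set $z_l\coloneqq z(\tau_l)$.
\item Replace $\bar z$ by $(t\bar z+\tau_lz_l)/(t+\tau_l)$, and then $t$ by $t+\tau_l$. If $\tau_l=m+1$, increase $m$ by one. Otherwise, call the step \emph{short}.
\end{enumerate}
The output $\mathsf S(c,R)$ is the final value of $\bar z$.
\end{defn}

The number $\tau_l$ exists because $z(\cdot)$ is continuous. Finding it is a scalar problem that involves only the inner products of $x_E-c$, $x_F-c$, and $g_E+g_F$. Implicit step sizes of a similar kind appear in \cite{Nes24}. At $l=0$ we have $z(0)=c$, so $\tau_0>0$ and the averages are well defined. All points $x_H,y_H,z_l,\bar z$ lie in $Q$. No values of $E$ or $F$ are used.

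\begin{defn}[SPPGD]
Given $v_0$ and $R_0$, the SPPGD method computes
\[
v_{j+1}\coloneqq\mathsf S(v_j,R_j),\qquad R_j\coloneqq2^{-j}R_0,\qquad j\ge0 .
\]
\end{defn}

\begin{thm}[contraction]\label{thm:stage}
Let $(E,F)$ be admissible. A stage refreshes $H$ at most $2304\,\cN_H(2R)$ times. If $\|c-u\|\le R$ and all perturbations in the stage satisfy $\|\eta\|_{\LL^{-1}}\le\mu R/128$, then
\[
\|\mathsf S(c,R)-u\|\le R/2 .
\]
\end{thm}

\begin{proof}
The first inequality in \eqref{eq:modes} holds whenever $n_H\ge12\sqrt{\kappa_H(2R)}$. The second holds whenever $n_H>128\,\cK_H(R)$, since then there is $r>R/\sqrt{n_H}$ with $\kappa_H(r)<n_H/128$. Thus $n_H\le256\,\cN_H(2R)$. There are at most $9n/b_H=9n_H$ refreshes of $H$, which proves the first claim.

For the second claim, put $\gamma\coloneqq\mu n^2/64$. At all times $t\ge1+\dots+m\ge m^2/2$. A step is taken only if $t<n^2/2$, and then $m<n$ and $\tau_l\le n$. Consequently, at all times,
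\begin{equation}\label{eq:t}
m^2/2\le t\le3n^2/2 .
\end{equation}
Let $x_{H,l}$, $y_{H,l}$, and $g_{H,l}$ be the values used in step $l$. A \emph{period} of $H$ consists of the steps from one refresh of $H$ until just before the next. Each period has $b_H$ steps, except that the last may have fewer. Summing over all steps of the stage, define
\[
P_H\coloneqq\sum_l\tau_l(\nabla D_H(y_{H,l}),z_l-u),\qquad V_H\coloneqq\frac1{b_H}\sum_l\|z_l-x_{H,l}\|^2 .
\]
From now on $t$, $m$, and $\bar z$ denote the final values, and $\hat z\coloneqq(\bar z+u)/2$.

\emph{Step 1: energy estimate.} By \eqref{eq:step}, $z_l$ minimizes
\[
z\mapsto\tau_l(g_{E,l}+g_{F,l},z)+\sum_H\frac\gamma{2b_H}\|z-x_{H,l}\|^2
\]
over $Q$. Testing the optimality condition with $u\in Q$ gives
\[
\tau_l(g_{E,l}+g_{F,l},z_l-u)\le\sum_H\frac\gamma{2b_H}\big(\|x_{H,l}-u\|^2-\|z_l-u\|^2-\|z_l-x_{H,l}\|^2\big).
\]
Consider the sum of $b_H^{-1}(\|x_{H,l}-u\|^2-\|z_l-u\|^2)$ over a period of $H$ with anchor $x$. If the period is followed by another one, with anchor $x^+$, this sum is at most $\|x-u\|^2-\|x^+-u\|^2$ by Jensen's inequality. For the last period it is at most $\|x-u\|^2$. The sum over the whole stage is therefore at most $\|c-u\|^2\le R^2$. Moreover, $g_{E,l}+g_{F,l}$ differs from $\nabla D_E(y_{E,l})+\nabla D_F(y_{F,l})$ by at most $\mu R/128$ in norm, and $\|z_l-u\|\le2R$. We obtain
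\begin{equation}\label{eq:energy}
P_E+P_F+\frac\gamma2(V_E+V_F)\le\gamma R^2+\frac{\mu R^2t}{64}.
\end{equation}

\emph{Step 2: inertial terms.} Since $Q\subset B(u,2R)$, the gradient of an inertial $H$ is $L$--Lipschitz on $Q$, with $L\coloneqq\mu n_H^2/128=\gamma/(2b_H^2)$. Consider a period of $H$ at whose start the weight and the counter are $t_0$ and $m_0$. Its steps have $\tau_l\le m_0+b_H$, so their total weight is at most $a=b_H(m_0+b_H)$. By \eqref{eq:t}, $t_0+a\ge(m_0+b_H)^2/2$. It follows that
\[
\tau_l\,\frac{La}{2(t_0+a)}\le Lb_H=\frac\gamma{2b_H}.
\]
Apply Lemma~\ref{lem:momentum} to each period and add. The sum telescopes, and we get
\begin{equation}\label{eq:inertial}
P_H+\frac\gamma2V_H\ge tD_H(\bar z)\ge2tD_H(\hat z),
\end{equation}
where the last inequality uses convexity and $D_H(u)=0$.

\emph{Step 3: clipped terms.} Let $H$ be clipped and $r\coloneqq R/\sqrt{n_H}$. If $\tau_l>0$, the minimality of $\tau_l$ and continuity give $\|z_l-x_{H,l}\|\le r$. By \eqref{eq:modes}, $\kappa_H(r)r^2\le R^2/128$. Lemma~\ref{lem:local} and Jensen's inequality now yield
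\begin{equation}\label{eq:clipped}
P_H\ge2tD_H(\hat z)-\frac{\mu R^2t}{128}.
\end{equation}

\emph{Step 4: conclusion.} Let $q$ be the number of short steps. Each of them contributes at least $R^2/(n_Hb_H)=R^2/n$ to $V_H$ for some clipped $H$. Insert \eqref{eq:inertial} and \eqref{eq:clipped} in \eqref{eq:energy}, and use \eqref{eq:sum} at $\hat z$. This gives
\begin{equation}\label{eq:key}
\frac{\mu t}4\|\bar z-u\|^2+\frac{\gamma qR^2}{2n}\le\gamma R^2+\frac{\mu R^2t}{32}.
\end{equation}
By \eqref{eq:t} the right-hand side is at most $4\gamma R^2$, so $q\le8n$. If all $9n$ steps are taken, then $m=9n-q\ge n$. Hence the stage ends with $t\ge n^2/2$ in every case, that is, with $\gamma\le\mu t/32$. Then \eqref{eq:key} gives $\|\bar z-u\|^2\le R^2/4$.
\end{proof}

\begin{thm}[convergence of SPPGD]\label{thm:main}
Let $(E,F)$ be admissible and let $\{v_j\}_{j\ge0}$ be computed by SPPGD.
\begin{enumerate}[(i)]
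\item If the perturbations in stage $j$ satisfy $\|\eta\|_{\LL^{-1}}\le\mu R_j/128$ for every $j<J$, then $\|v_J-u\|\le2^{-J}R_0$.
\item If all perturbations satisfy $\|\eta\|_{\LL^{-1}}\le\epsilon$, where $\epsilon$ need not be known, then
\[
\|v_J-u\|\le\max\Big\{2^{-J}R_0,\frac{384\,\epsilon}\mu\Big\}\qquad\forall\,J\ge0 .
\]
\item Let $0<\xi\le R_0$ and $J=\lceil\log_2(R_0/\xi)\rceil$. Computing $v_J$ takes at most $3400\,\cI_E(2\xi,4R_0)$ evaluations of $\delta E$ and at most $3400\,\cI_F(2\xi,4R_0)$ evaluations of $A$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:stage} by induction. In (ii) we may assume that $\epsilon>0$. Let $j$ be the first index with $R_j<128\epsilon/\mu$. If $J\le j$, then (i) applies. If $J>j$, we use that $\|v_{i+1}-v_i\|\le R_i$ for arbitrary perturbations, and find
\[
\|v_J-u\|\le R_j+\sum_{i\ge j}R_i=3R_j<384\,\epsilon/\mu .
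\]
For (iii), monotonicity gives $\cN_H(2R_j)\ln2\le\cI_H(2R_j,4R_j)$. Add over $j<J$, and observe that $R_{J-1}>\xi$ when $J\ge1$ and that $2304/\ln2<3400$.
\end{proof}

\begin{rmk}[comparison with PPGD]
\leavevmode
\begin{enumerate}[1.]
\item All evaluations take place in $B(v_0,2R_0)$. The uniform vanishing property of \cite[Def.~3.2]{PSW25} says that the perturbations can be made uniformly small on any bounded set. It therefore allows one to meet the hypotheses of (i) and (ii). The tolerance in (i) involves no Lipschitz constant.
\item Use the splitting of Remark~\ref{rmk:trivial}, let $\kappa$ be a profile for $G$, and take $R_0=d_0$. Choosing $r=d_0$ in \eqref{eq:N} shows that
\[
\cI_\kappa(2\xi,4d_0)\le\min\big\{\sqrt{\kappa(4d_0)},\,8\kappa(d_0)\big\}\ln(2d_0/\xi).
\]
Since $\kappa(d_0)$ plays the role of $L_B/\mu$, our count never exceeds the one given by \eqref{eq:PSW} by more than an absolute factor.
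\item The term $\epsilon/\mu$ in (ii) cannot be avoided. Let $\epsilon\le\mu R_0$, $\|w\|=\epsilon/\mu$, $E=0$, and $F_\pm(v)=\frac\mu2\|v-v_0\pm w\|^2$. Then $A(v)=\mu\LL(v-v_0)$ approximates both $\delta F_+$ and $\delta F_-$ within $\epsilon$, while the two minimizers are $2\epsilon/\mu$ apart.
\end{enumerate}
\end{rmk}

\section{Optimality}\label{sec:lower}

In this section $\HH$ is infinite dimensional. A \emph{method with $K$ calls} chooses points $x_1,\dots,x_{K+1}\in\HH$. Each is a measurable function of a random seed and of the exact values and gradients of the objective at the earlier points. The output is $x_{K+1}$. Until Theorem~\ref{thm:lower} we take $\mu=1$ and $v_0=0$.

\subsection{Chains}

We use the standard device of objectives that disclose a hidden orthonormal system a few vectors at a time \cite{CDHS20,NY83,WS16}.

\begin{defn}[chain]
A \emph{chain} of length $m$ and width $\sigma>0$ assigns to every orthonormal system $e_1,\dots,e_m$ an objective $G$ with the following property. For $0\le k\le m-2$ there is a $C^1$ function $G_{k+2}$, determined by $e_1,\dots,e_{k+2}$ alone, that coincides with $G$ on the open set
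\[
O_k\coloneqq\{x\in\HH\mid|(x,e_l)|<\sigma\text{ for all }l>k\}.
\]
\end{defn}

\begin{lem}[chains are slow to traverse]\label{lem:hide}
Given a chain and a method with $K<m/2$ calls, there is an orthonormal system for which the method, applied to $G$, has $|(x_{K+1},e_m)|<\sigma$ with probability at least $3/4$.
\end{lem}

\begin{proof}
Consider an auxiliary run in which the $k$th call is answered using $G_{2k}$. In this run the random points $x_1,\dots,x_k$ are defined once $e_1,\dots,e_{2k-2}$ are fixed. We then choose $e_{2k-1}$ and $e_{2k}$ or, if $k=K+1$, all the remaining vectors. To do so, take an infinite orthonormal sequence orthogonal to the vectors already chosen. It converges weakly to zero. By dominated convergence, every sufficiently late member $e$ satisfies
\[
\mathbb P\Big(\max_{i\le k}|(x_i,e)|\ge\sigma\Big)\le\frac1{4m},
\]
and we choose such members. With probability at least $3/4$ we then have $x_k\in O_{2k-2}$ for all $k\le K+1$. On this event $G=G_{2k}$ near $x_k$ for each $k\le K$, so the auxiliary run is also the run on $G$.
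\end{proof}

\subsection{A hard objective with a prescribed profile}

Smoothed maxima of affine functions are a known source of lower bounds \cite{GN15}, and we smooth in the dual variables as in \cite{Nes05}. The new feature is that the amount of smoothing depends on a hidden coordinate. The objective is rough where a method is able to look, and much smoother closer to the minimizer.

Fix a profile $\kappa$ and $J\ge1$. For $1\le j\le J$, let $\rho_j\coloneqq2^{-j}R_0$ and let $n_j$ be an integer with
\begin{equation}\label{eq:nj}
1\le n_j\le\cN_\kappa(\rho_j/2)/6400 .
\end{equation}
Label an orthonormal system of $m=\sum_j(n_j+1)$ vectors, in order, as
\[
e_{1,1},\dots,e_{1,n_1},\phi_1,\ \dots,\ e_{J,1},\dots,e_{J,n_J},\phi_J .
\]
The vectors with first index $j$ form the $j$th \emph{block}. Put
\[
U_j\coloneqq\sum_{l=j}^J\rho_l\Big(\phi_l+\frac1{\sqrt{n_l}}\sum_{i=1}^{n_l}e_{l,i}\Big),\qquad u\coloneqq U_1 .
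\]
Then $\|U_j\|^2\le\frac83\rho_j^2$, and in particular $\|u\|\le R_0$. With $s_+\coloneqq\max\{s,0\}$, define
\begin{align*}
a_{j,i}(x)&\coloneqq(U_j,x)-16\rho_j\sqrt{n_j}\,(x,e_{j,i})+(2-i/n_j)\rho_j^2,\\
\lambda_j(x)&\coloneqq\frac{\rho_j^2}{4n_j}+\Big((x,\phi_j)-\frac{\rho_j}4\Big)_+^2,\\
\Phi(x,w)&\coloneqq\sum_{j,i}w_{j,i}\big[a_{j,i}(x)+(1-w_{j,i})\lambda_j(x)\big],
\end{align*}
where $w$ ranges over $W\coloneqq\{w\mid w_{j,i}\ge0,\ \sum_{j,i}w_{j,i}\le1\}$. Finally, let
\begin{equation}\label{eq:hard}
h(x)\coloneqq\max_{w\in W}\Phi(x,w),\qquad G(x)\coloneqq\frac12\|x\|^2-(u,x)+h(x).
\end{equation}
The function $\Phi$ is convex in $x$ and strictly concave in $w$. Hence $h$ is convex, $G$ is $1$--strongly convex, and the maximizer $w(x)$ is unique. By Danskin's theorem, $h$ is $C^1$ with $\nabla h(x)=\nabla_x\Phi(x,w(x))$.

\begin{lem}[profile of the hard objective]\label{lem:smooth}
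The objective \eqref{eq:hard} has minimizer $u$, and $\nabla G$ is $\kappa(r)$--Lipschitz on $B(u,r)$ for every $r>0$.
\end{lem}

\begin{proof}
Suppose that $\|x-u\|\le\rho_j/(2\sqrt{n_j})$. Then
\[
(x,e_{j,i})\ge\frac{\rho_j}{2\sqrt{n_j}},\qquad(U_j,x)\le\frac{11}3\rho_j^2,\qquad\lambda_j(x)\le2\rho_j^2 .
\]
Thus $a_{j,i}(x)+\lambda_j(x)\le(\frac{11}3-8+2+2)\rho_j^2<0$, which forces $w_{j,i}(x)=0$ for all $i$. In particular $h$ vanishes near $u$, so $\nabla G(u)=0$.

Fix $r>0$ and let $\mathcal J\coloneqq\{j\mid r>\rho_j/(2\sqrt{n_j})\}$. If $\mathcal J$ is empty, then $h=0$ on $B(u,r)$ and we are done. Otherwise, for $j\in\mathcal J$, put $T_j\coloneqq8n_j$ if $r\le\rho_j/2$, and $T_j\coloneqq2n_j^2$ if $r>\rho_j/2$. Let $T\coloneqq\max_{j\in\mathcal J}T_j$. We claim that
\begin{equation}\label{eq:T}
800\,T\le\kappa(r).
\end{equation}
For $j\in\mathcal J$ we have $(\rho_j/2)^2/r^2<n_j<\cK_\kappa(\rho_j/2)$. The definition of $\cK_\kappa$ and \eqref{eq:nj} then give $\kappa(r)\ge\cK_\kappa(\rho_j/2)\ge6400n_j$. If $r>\rho_j/2$, we also have $\kappa(r)\ge\cN_\kappa(\rho_j/2)^2\ge1600n_j^2$. This proves \eqref{eq:T}.

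Let $x,y\in B(u,r)$, and write $z=y-x$, $w=w(x)$, $\tilde w=w(y)$, and $\Lambda_j=\lambda_j(x)+\lambda_j(y)$. We always have $\Lambda_j\ge\rho_j^2/(2n_j)$. If $r\le\rho_j/2$, then $(x,\phi_j)$ and $(y,\phi_j)$ are at least $\rho_j/2$, and so $\Lambda_j\ge\rho_j^2/8$. Therefore
\begin{equation}\label{eq:Lambda}
n_j\rho_j^2/\Lambda_j\le T,\qquad n_j\le T\qquad\forall\,j\in\mathcal J .
\end{equation}
The gradients of $\Phi(\cdot,w)$ and $\Phi(\cdot,\tilde w)$ are $2$--Lipschitz. Adding the resulting upper quadratic bounds, based at $x$ and $y$ respectively, we find
\begin{gather*}
(\nabla h(y)-\nabla h(x),z)\le S+2\|z\|^2,\\
S\coloneqq\Phi(y,\tilde w)-\Phi(y,w)+\Phi(x,w)-\Phi(x,\tilde w).
\end{gather*}
Since $w$ and $\tilde w$ maximize concave quadratics over $W$, we have $S\ge\sum\Lambda_j(\tilde w_{j,i}-w_{j,i})^2$. Direct expansion gives $S=\sum(\tilde w_{j,i}-w_{j,i})d_{j,i}$, where
\[
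d_{j,i}\coloneqq(U_j,z)-16\rho_j\sqrt{n_j}\,(z,e_{j,i})+(1-w_{j,i}-\tilde w_{j,i})(\lambda_j(y)-\lambda_j(x)).
\]
Only indices $j\in\mathcal J$ contribute. By the Cauchy--Schwarz inequality,
\[
S\le\sum_{j\in\mathcal J}\sum_id_{j,i}^2/\Lambda_j .
\]
Let $\zeta_j$ be the norm of the projection of $z$ onto the span of the $j$th block. We have $|1-w_{j,i}-\tilde w_{j,i}|\le1$ and $(\lambda_j(y)-\lambda_j(x))^2\le2\Lambda_j(z,\phi_j)^2$. Together with \eqref{eq:Lambda}, this shows that, for $j\in\mathcal J$,
\begin{align*}
\sum_i\frac{d_{j,i}^2}{\Lambda_j}&\le\frac{3n_j\rho_j^2}{\Lambda_j}\Big(\frac{(U_j,z)^2}{\rho_j^2}+256\sum_i(z,e_{j,i})^2\Big)+6n_j(z,\phi_j)^2\\
&\le3T\Big(\frac{(U_j,z)^2}{\rho_j^2}+256\,\zeta_j^2\Big).
\end{align*}
Now $|(U_j,z)|/\rho_j\le\sqrt2\sum_{l\ge j}2^{j-l}\zeta_l$, so Young's convolution inequality gives $\sum_j(U_j,z)^2/\rho_j^2\le8\|z\|^2$. Thus $S\le792\,T\|z\|^2$, and
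\[
0\le(\nabla h(y)-\nabla h(x),y-x)\le(792\,T+2)\|y-x\|^2\qquad\forall\,x,y\in B(u,r).
\]
The function $h$ depends on $m$ coordinates only. Its mollifications in these coordinates have Hessians between $0$ and $792\,T+2$ on slightly smaller balls. Passing to the limit, $\nabla h$ is $(792\,T+2)$--Lipschitz on $B(u,r)$. The result follows from \eqref{eq:T}.
\end{proof}

\begin{lem}[chain property]\label{lem:chain}
The objectives \eqref{eq:hard} form a chain of length $m$ and of some width $\sigma\le\rho_J/4$.
\end{lem}

\begin{proof}
Let $0\le k\le m-2$ and $\sigma\le\rho_J/4$. Among the vectors in positions greater than $k$, let $e_{j,i}$ be the first that is not one of the $\phi_l$. Its position is $k+1$ or $k+2$. Call a pair $(l,i')$ \emph{late} if $e_{l,i'}$ comes after $e_{j,i}$. On $O_k$ we have $\lambda_l\equiv\rho_l^2/(4n_l)$ for all $l\ge j$. Put $\nu_0(x)\coloneqq\max_{i'\le i}a_{j,i'}(x)-\lambda_j$. We claim that, if $\sigma$ is small, then on $O_k$
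\begin{equation}\label{eq:gap}
\nu_0>0,\qquad a_{l,i'}+\lambda_l<\nu_0\quad\text{for all late }(l,i').
\end{equation}

Assume first that the coordinates of $x$ in positions greater than $k$ are zero. Then $s\coloneqq\min_{i'\le i}(x,e_{j,i'})\le0$, and $(U_j,x)\ge\rho_j\sqrt{n_j}\,s$. Using an index that attains $s$, we get
\[
\nu_0\ge-15\rho_j\sqrt{n_j}\,s+\rho_j^2-\lambda_j\ge\tfrac34\rho_j^2 .
\]
For $l>j$ we have $a_{l,i'}+\lambda_l\le2\rho_l^2\le\rho_j^2/2$. For $i'>i$ we have
\[
a_{j,i'}+\lambda_j\le a_{j,i}-\frac{\rho_j^2}{n_j}+\lambda_j\le\nu_0-\frac{\rho_j^2}{2n_j}.
\]
So \eqref{eq:gap} holds with margin $\rho_j^2/(4n_j)$. Changing the coordinates in positions greater than $k$ by less than $\sigma$ changes each affine function $a_{l,i'}$ by at most $C\sigma$, where $C$ depends only on $R_0,n_1,\dots,n_J$. This proves the claim, with $\sigma$ independent of $k$ and of the orthonormal system.

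Let $x\in O_k$ and $w=w(x)$. There is a multiplier $\nu\ge0$, which is zero unless $\sum w_{l,i'}=1$, such that
\[
a_{l,i'}+(1-2w_{l,i'})\lambda_l\le\nu\qquad\text{for all }(l,i'),
\]
with equality when $w_{l,i'}>0$. In particular $\nu\ge\nu_0$. By \eqref{eq:gap}, $w$ belongs to the face $W'$ of $W$ on which the entries add up to one and all late entries vanish. Hence, on $O_k$,
\[
G(x)=\frac12\|x\|^2+\max_{w\in W'}\sum_{l,i'}w_{l,i'}\big[a_{l,i'}(x)-(u,x)+(1-w_{l,i'})\lambda_l(x)\big].
\]
The function $a_{l,i'}-(u,\cdot)$ involves only $e_{l,i'}$ and the blocks before the $l$th. Once $\lambda_j$ is replaced by its constant value, the right-hand side is a $C^1$ function on $\HH$ that involves only the vectors up to $e_{j,i}$. We take it as $G_{k+2}$.
\end{proof}

Condition \eqref{eq:nj} leaves out the scales at which $\cN_\kappa<6400$. For these we use nested bumps. A one dimensional construction of this type is given in \cite[App.~A.3]{AllDim26}.

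\begin{lem}[a well conditioned chain]\label{lem:bumps}
There is an absolute constant $q\in(0,\frac1{12}]$ with the following property. Let $m\ge1$ and $\varrho_l\coloneqq q^{l-1}R_0/2$. There is a chain of length $m$ and width $\varrho_m/4$ whose objectives are $1$--strongly convex, have $2$--Lipschitz gradients, and have minimizer $\sum_{l\le m}\varrho_le_l\in B(0,R_0)$.
\end{lem}

\begin{proof}
Fix $\varphi\in C^\infty(\RR)$ with $\varphi=1$ on $(-\infty,\frac14]$ and $\varphi=0$ on $[1,\infty)$. For a unit vector $e$, the Hessian of $x\mapsto(x,e)\varphi(\|x\|^2)$ is bounded by an absolute constant $C_0\ge1$. Put $q\coloneqq1/(12C_0)$, $r_l\coloneqq\varrho_l/(4q)$, $c_l\coloneqq\sum_{i<l}\varrho_ie_i$, and
\[
G(x)\coloneqq\frac32\Big[\frac12\|x\|^2-\sum_{l=1}^m\varrho_l\,(x,e_l)\,\varphi\Big(\frac{\|x-c_l\|^2}{r_l^2}\Big)\Big].
\]
Since $(c_l,e_l)=0$, the Hessian of the $l$th summand has norm at most $C_0\varrho_l/r_l=\frac13$. It vanishes unless $r_l/2<\|x-c_l\|<r_l$. These shells are disjoint, because $r_{l+1}=\varrho_l/4$ and $r_l/2\ge\frac32\varrho_l$ imply that $B(c_{l+1},r_{l+1})$ lies in the interior of $B(c_l,r_l/2)$. So the Hessian of $G$ lies between $1$ and $2$. All cutoffs equal one near $c_{m+1}$, whence $\nabla G(c_{m+1})=0$.

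If $x\in O_k$, then $\|x-c_{k+2}\|\ge\varrho_{k+1}-|(x,e_{k+1})|>r_{k+2}$. The summands with $l\ge k+2$ thus vanish on $O_k$, and omitting them defines $G_{k+2}$.
\end{proof}

\subsection{The lower bound}

\begin{thm}[optimality of SPPGD]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $\mu,R_0,v_0,\kappa_E,\kappa_F$ as in Definition~\ref{def:profile}, and let $0<\xi\le R_0/4$ and $H\in\{E,F\}$. Suppose that, for every admissible pair, a method evaluates $(H,\delta H)$ at most $K$ times and returns a point of $B(u,\xi)$ with probability at least $1/2$. Then
\[
K\ge c\,\cI_H(\xi,R_0/4).
\]
This remains true if the other term is known to be zero.
\end{thm}

\begin{proof}
Take the other term to be zero, so that $H=G$, and write $\kappa=\kappa_H$. After multiplying $G$ by a constant and translating, $\mu=1$ and $v_0=0$. Consider a chain of admissible objectives of length $m$, with $(u,e_m)\ge2\xi$ and width at most $(u,e_m)/4$. If $2K<m$, Lemma~\ref{lem:hide} gives an objective on which the error exceeds $\frac34\cdot2\xi$ with probability at least $3/4$. Hence $2K\ge m$ for every such chain.

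Let $J_0\ge1$ be the largest index with $\rho_{J_0}\ge2\xi$. The integers $n_j\coloneqq\lfloor\cN_\kappa(\rho_j/2)/6400\rfloor$, $1\le j\le J_0$, are nonincreasing. Applying Lemmas~\ref{lem:smooth} and~\ref{lem:chain} to the positive ones, if there are any, we obtain $2K\ge\sum_{j\le J_0}n_j$.

Next, apply Lemma~\ref{lem:bumps} with the largest $m\ge1$ such that $\varrho_m\ge2\xi$. Then $q^mR_0/2<2\xi\le2^{-J_0}R_0$, and so $J_0\le m\log_2(2/q)\le2K\log_2(2/q)$.

The intervals $[\rho_j/4,\rho_j/2]$, $1\le j\le J_0$, cover $[\xi,R_0/4]$. Therefore
\[
\cI_\kappa(\xi,R_0/4)\le\sum_{j=1}^{J_0}\cN_\kappa(\rho_j/2)\le6400\sum_{j=1}^{J_0}(n_j+1)\le12800\big(1+\log_2(2/q)\big)K.\qedhere
\]
\end{proof}

\begin{cor}[sharp complexity]\label{cor:poly}
Suppose that $\kappa_H(2r)\le D\kappa_H(r)$ for all $r>0$, and let $\xi\le R_0/8$. Up to factors depending only on $D$, the least number of evaluations of $H$ that guarantees accuracy $\xi$ is $\cI_H(\xi,R_0)$, and SPPGD attains it. In particular, if $\kappa_H(r)=2+r^{p-2}$ with $p>2$, $R_0\ge8$, and $\xi\le1$, this number is, up to factors depending only on $p$,
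\begin{equation}\label{eq:omega}
R_0^{\omega}+\ln(1/\xi),\qquad\omega\coloneqq\begin{cases}p/2-1,&2<p\le4,\\2-4/p,&p\ge4.\end{cases}
\end{equation}
\end{cor}

\begin{proof}
We always have $\cK_H(2R)\le4\cK_H(R)$. Thus $\cN_H(2R)\le\max\{4,\sqrt D\}\cN_H(R)$, and $\cI_H(R_0/4,4R_0)\le C_D\,\cI_H(R_0/8,R_0/4)$. The first claim now follows from Theorems~\ref{thm:main} and~\ref{thm:lower}.

Let $\kappa_H(r)=2+r^{p-2}$. The quantities $r^{p-2}$ and $R^2/r^2$ agree at $r=R^{2/p}$, so $R^{2-4/p}\le\cK_H(R)\le2+R^{2-4/p}$. It follows that
\begin{equation}\label{eq:Npoly}
\max\{1,R^\omega\}\le\cN_H(R)\le3\max\{1,R^\omega\}\qquad\forall\,R>0,
\end{equation}
and integration gives \eqref{eq:omega}.
\end{proof}

For this profile, \eqref{eq:PSW} requires at least of order $R_0^{p-2}\ln(R_0/\xi)$ evaluations. The accelerated rate for the Lipschitz constant of the initial ball gives $R_0^{p/2-1}\ln(R_0/\xi)$. The optimal exponent $\omega$ is smaller than $p/2-1$ for all $p>4$, and it is always less than $2$.

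\begin{rmk}[the gain from splitting]\label{rmk:gain}
Let $R_0\ge8$, $\xi=R_0/8$, $\kappa_E(r)=2+r^6$, and $\kappa_F\equiv R_0^3$. By Theorem~\ref{thm:main} and \eqref{eq:Npoly}, SPPGD needs $O(R_0^{3/2})$ evaluations in total. The sum $G$ has the profile $\kappa=\kappa_E+\kappa_F$, for which $\cN_\kappa(R)\ge R_0^3/512$ when $R\ge R_0/8$. By Theorem~\ref{thm:lower}, a method that works for all objectives with profile $\kappa$ needs at least of order $R_0^3$ evaluations. No such gap exists for constant profiles, since $\sqrt{\kappa_E+\kappa_F}\le\sqrt{\kappa_E}+\sqrt{\kappa_F}$.
\end{rmk}

\section{Application: The stationary Cahn--Hilliard equations with variable mobility}\label{sec:CH}

\subsection{Notation and settings}

Let $\Omega\subset\RR^d$, $d\in\{2,3\}$, be a cube, and let $\HH$ consist of the periodic $H^1$ functions with mean zero. Write $|v|_1\coloneqq\|\operatorname{grad}v\|_{L^2}$, and let $|\cdot|_{-1}$ be the dual norm. Functions act on $\HH$ through the $L^2$ inner product. The mobility is a measurable function with $0<M_1\le M\le M_2$. We put $\chi\coloneqq M_2/M_1$ and $\Delta_Mv\coloneqq\operatorname{div}(M\operatorname{grad}v)$. Let $2<p<\infty$, with $p\le6$ if $d=3$, so that $\|v\|_{L^p}\le C_p|v|_1$. Given $f\in L^2$ and $u_\star\in\HH$, define $w(v)\coloneqq(-\Delta_M)^{-1}(v-u_\star)\in\HH$ and
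\[
E(v)\coloneqq\frac1p\|v\|_{L^p}^p+\frac12|v|_1^2-(f,v)_{L^2},\qquad F(v)\coloneqq\frac12\big(w(v),v-u_\star\big)_{L^2}.
\]
Then $\delta F(v)=w(v)$. For $p=4$ this is the energy, and the splitting, of \cite[Sec.~4]{PSW25}. From the family of preconditioners used there we take $\LL=M_2^{-1}(-\Delta)^{-1}-\Delta$, so that $\|v\|^2=M_2^{-1}|v|_{-1}^2+|v|_1^2$. To approximate $w(v)$ we use the inner iteration of that paper with a fixed step,
\begin{equation}\label{eq:inner}
\zeta\gets\zeta+M_2^{-1}(-\Delta)^{-1}(v-u_\star+\Delta_M\zeta).
\end{equation}
Only operators with constant coefficients are inverted. We measure inner errors in the norm $|\zeta|_*\coloneqq\sqrt{M_2}\,|\zeta|_1$.

\subsection{SPPGD for the stationary Cahn--Hilliard equation}

\begin{lem}[strong convexity and profiles]\label{lem:CH}
Let $R_0\ge\|v_0-u\|$ and $C_\star\coloneqq|u_\star|_1+|\delta E(u_\star)|_{-1}$. The pair $(E,F)$ is admissible with
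\[
\mu=1,\qquad\kappa_E(r)=2+(p-1)C_p^p(C_\star+r)^{p-2},\qquad\kappa_F\equiv1+\chi .
\]
Moreover, for all $\zeta,v,\tilde v\in\HH$,
\begin{equation}\label{eq:star}
\|\zeta\|_{\LL^{-1}}\le|\zeta|_*,\qquad|w(v)-w(\tilde v)|_*\le\chi\|v-\tilde v\| .
\end{equation}
\end{lem}

\begin{proof}
Both terms are convex, and $((-\Delta_M)^{-1}v,v)_{L^2}\ge M_2^{-1}|v|_{-1}^2$. This gives $\mu=1$. The estimates \eqref{eq:star} follow from $|v|_{-1}\le\sqrt{M_2}\|v\|$ and $|(-\Delta_M)^{-1}v|_1\le M_1^{-1}|v|_{-1}$, and they imply \eqref{eq:profile} for $F$. Since $\delta F(u_\star)=0$, strong convexity yields $\|u-u_\star\|\le|\delta E(u_\star)|_{-1}$. Hence $\|v\|_{L^p}\le C_p(C_\star+r)$ on $B(u,r)$. By H\"older's inequality, the second derivative of $\frac1p\|v\|_{L^p}^p$ has norm at most $(p-1)C_p^2\|v\|_{L^p}^{p-2}$. That of $\frac12|v|_1^2$ has norm at most one.
\end{proof}

\begin{thm}[convergence with a fixed number of inner iterations]\label{thm:CH}
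Run SPPGD with the data of Lemma~\ref{lem:CH}. Compute the first value of $A$ by $\lceil\chi\ln(1+128\chi\|v_0-u_\star\|/R_0)\rceil$ iterations of \eqref{eq:inner}, started from zero. Compute each later value by $\lceil\chi\ln(768\chi)\rceil$ iterations, started from the previous value. Then $\|v_j-u\|\le2^{-j}R_0$ for all $j\ge0$. An accuracy $\xi\le R_0$ is reached with at most
\[
3400\sqrt{1+\chi}\,\ln(2R_0/\xi)
\]
inner solves and at most $C(R_0^\omega+\ln(2R_0/\xi))$ evaluations of $\delta E$. Here $\omega$ is given by \eqref{eq:omega}, and $C$ depends on $p$, $\Omega$, $f$, and $u_\star$, but not on the mobility.
\end{thm}

\begin{proof}
The operator $(-\Delta)^{-1}(-\Delta_M)$ is self-adjoint on $(\HH,|\cdot|_1)$, with spectrum in $[M_1,M_2]$. So each iteration of \eqref{eq:inner} multiplies $|\zeta-w(v)|_*$ by at most $1-1/\chi\le e^{-1/\chi}$.

We show by induction that every solve in stage $j$ ends with an error of at most $R_j/128$. The first solve is at $v_0$. Its initial error is at most $\chi\|v_0-u_\star\|$ by \eqref{eq:star}, so the claim holds for it. Any later solve in stage $j$ follows one in stage $j$ or $j-1$. The balls of both stages contain $v_j$, so the two evaluation points are at most $R_j+2R_{j-1}=5R_j$ apart. By \eqref{eq:star}, the initial error is at most $R_j/64+5\chi R_j\le6\chi R_j$, and the iterations divide it by at least $768\chi$. This proves the claim.

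By the first estimate in \eqref{eq:star}, Theorem~\ref{thm:main}(i) applies. The counts follow from Theorem~\ref{thm:main}(iii), because $\cN_F\equiv\sqrt{1+\chi}$, and because $\kappa_E(r)\le C(2+r^{p-2})$ and \eqref{eq:Npoly} give $\cN_E(R)\le3C\max\{1,R^\omega\}$.
\end{proof}

\section{Conclusion}

For strongly convex composite objectives with locally Lipschitz derivatives, the cost of each convex term is governed by the integral of $\cN_\kappa(R)/R$ for its own profile. SPPGD attains both costs at once, from perturbed gradients alone, down to the unavoidable error of order $\epsilon/\mu$. Under a doubling condition on the profiles, no method does better by more than a constant factor. For arbitrary profiles the same is true apart from the scales between $R_0/4$ and $4R_0$. We have not determined whether both optimal counts can be attained when the profiles are unknown.

\begin{thebibliography}{99}

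\bibitem{AT06} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.}, 16(3):697--725, 2006.

\bibitem{CDHS20} Y.~Carmon, J.C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{CHJJS22} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. In \emph{Neural Information Processing Systems}, 2022.

\bibitem{dA08} A.~d'Aspremont. Smooth optimization with approximate gradient. \emph{SIAM J. Optim.}, 19(3):1171--1183, 2008.

\bibitem{DGN14} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 146:37--75, 2014.

\bibitem{GDH26} R.~Gaucher, A.~Dieuleveut, and H.~Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

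\bibitem{Gri19} B.~Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. \emph{SIAM J. Optim.}, 29(2):1350--1365, 2019.

\bibitem{GN15} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31(1):1--14, 2015.

\bibitem{JLST21} A.~Jambulapati, J.~Li, T.~Schramm, and K.~Tian. Robust regression revisited: Acceleration and improved estimation rates. In \emph{Neural Information Processing Systems}, 2021.

\bibitem{KBBGS22} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov, and G.~Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. In \emph{Neural Information Processing Systems}, 2022.

\bibitem{Lan16} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 159:201--235, 2016.

\bibitem{LO22} G.~Lan and Y.~Ouyang. Accelerated gradient sliding for structured convex optimization. \emph{Comput. Optim. Appl.}, 82:361--394, 2022.

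\bibitem{Lob26} A.~Lobanov. A few accelerated algorithms for convex optimization under $(H_0,H_1)$-smoothness. arXiv:2608.04884, 2026.

\bibitem{LM23} Z.~Lu and S.~Mei. Accelerated first-order methods for convex optimization with locally Lipschitz continuous gradient. arXiv:2206.01209, 2022.

\bibitem{MM20} Y.~Malitsky and K.~Mishchenko. Adaptive gradient descent without descent. In \emph{International Conference on Machine Learning}, 2020.

\bibitem{NY83} A.S. Nemirovsky and D.B. Yudin. \emph{Problem complexity and method efficiency in optimization}. Wiley, 1983.

\bibitem{Nes05} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103:127--152, 2005.

\bibitem{Nes18} Y.~Nesterov. \emph{Lectures on convex optimization}. Springer, second edition, 2018.

\bibitem{Nes24} Y.~Nesterov. Primal subgradient methods with predefined step sizes. \emph{J. Optim. Theory Appl.}, 2024.

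\bibitem{AllDim26} \emph{Optimal oracle complexity across all dimensions with quadratic work per iteration}. Preprint, arXiv:2612.37288, 2026.

\bibitem{PSW21} J.-H. Park, A.J. Salgado, and S.M. Wise. Preconditioned accelerated gradient descent methods for locally Lipschitz smooth objectives with applications to the solution of nonlinear PDEs. \emph{J. Sci. Comput.}, 89(1):Paper No.~17, 2021.

\bibitem{PSW25} J.-H. Park, A.J. Salgado, and S.M. Wise. A perturbed preconditioned gradient descent method for the unconstrained minimization of composite objectives. arXiv:2512.19532, 2025.

\bibitem{RFGS26} M.~Rudomanov, I.~Fomin, A.V. Gasnikov, and F.S. Stonyakin. Descending Everest, Part I: Oracle complexity of convex optimization under $(L_0,L_1)$-smoothness. arXiv:2610.21461, 2026.

\bibitem{SLB11} M.~Schmidt, N.~Le~Roux, and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In \emph{Neural Information Processing Systems}, 2011.

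\bibitem{Tyu25} A.~Tyurin. Near-optimal convergence of accelerated gradient methods under generalized and $(L_0,L_1)$-smoothness. arXiv:2508.06884, 2025.

\bibitem{VRNSS24} D.~Vankov, A.~Rodomanov, A.~Nedich, L.~Sankar, and S.U. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. arXiv:2410.10800, 2024.

\bibitem{VTG26} A.~Vasin, A.~Tyurin, and A.~Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.

\bibitem{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Neural Information Processing Systems}, 2016.

\bibitem{ZJ25} Junhui Zhang and P.~Jaillet. Multi-timescale gradient sliding for distributed optimization. Preprint, 2025.

\bibitem{ZH20} Junyu Zhang and M.~Hong. First-order algorithms without Lipschitz gradient: A sequential local optimization approach. arXiv:2010.03194, 2020.

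\end{thebibliography}
\end{document}
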